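\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[scale=0.76]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\rmd}{\,\mathrm{d}}

\begin{document}

\title{Monotone Equilibrium and Properness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian games in the framework of \cite{R2011}, with atomless ordered types, compact lattices of actions, and bounded payoffs that are continuous in actions. \cite{HSX} prove that a perfect monotone equilibrium exists if interim payoffs have increasing differences and are supermodular against monotone strategies. We show that the same assumptions yield a \emph{weakly proper} monotone equilibrium, which is a strictly stronger conclusion. With one-dimensional actions they yield a \emph{proper} monotone equilibrium, while with two-dimensional actions they need not. We also prove that, with one-dimensional actions, single crossing alone guarantees a limit admissible monotone equilibrium, which is admissible if the action sets are finite. The results apply to supermodular games and to multi-unit auctions with finitely many bids.
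\end{abstract}

\section{Introduction}

In auctions, pricing games and many other Bayesian games, one looks for equilibria in which higher types take higher actions. \cite{A2001} derived such equilibria from a single crossing condition when types and actions are one-dimensional. \cite{M2003} and \cite{R2011} treated multidimensional and general ordered spaces. These theorems do not say whether the equilibrium survives small mistakes. \cite{HSX}, henceforth HSX, showed that it need not. They then proved that a trembling-hand perfect monotone equilibrium exists if, against monotone strategies, interim payoffs have increasing differences and are supermodular in own actions. To our knowledge, this is the strongest refinement available for that class of games.

Perfection does not restrict the relative likelihood of mistakes. Consider the example of \cite{M1978}, in which two players receive the common payoff
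\[
\begin{array}{c|rrr}
 & 1 & 2 & 3\\ \hline
1 & 1 & 0 & -9\\
2 & 0 & 0 & -7\\
3 & -9 & -7 & -7
\end{array}
\]
and give the players independent uniform types that do not affect payoffs. The assumptions of HSX hold. If the opponent uses action $k$ with probability $p_k$, then action $1$ earns $p_1-2p_3$ more than action $2$. Always playing $2$ is therefore a perfect monotone equilibrium, supported by trembles with $p_1=p_3$. But against action $2$, the mistake $1$ costs nothing and the mistake $3$ costs $7$. Once the costly mistake is required to be much rarer than the harmless one, action $2$ ceases to be optimal.

Proper equilibrium \citep{M1978} imposes this requirement whenever one action is worse than another against the trembles. Weakly proper equilibrium \citep{vD1991} imposes it when the payoff difference persists in the limit. Neither is easy to reconcile with monotonicity. HSX use trembles that do not depend on types, and these preserve increasing differences and supermodularity. Proper trembles must follow each type's own ranking of her actions. Even the second-best action is typically not monotone in type, and the assumptions say nothing about non-monotone behavior.

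We obtain three results, all in Reny's framework with payoffs continuous in actions.

First, under the assumptions of HSX, a weakly proper monotone equilibrium exists (Theorem~\ref{thm-weak}). This strengthens their Theorems~1 and~2 with no further restriction on types or actions.

Second, if actions are one-dimensional, those assumptions give a proper monotone equilibrium. Increasing differences can then be relaxed to weak single crossing against lotteries over monotone strategies. Properness is also obtained for finite lattices of actions in two cases: when types are totally ordered and rankings change a bounded number of times, and when types have a joint density and the assumptions hold against all strategies (Theorem~\ref{thm-proper}). Some restriction is necessary. Example~\ref{ex-proper} satisfies the assumptions of HSX, has the action sets $\{0,1\}$ and $\{0,1\}^2$, and has no proper monotone equilibrium.

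Third, with one-dimensional actions, admissibility does not require increasing differences. Single crossing against monotone strategies gives an admissible monotone equilibrium for finite action sets, and a limit admissible one for compact action sets (Theorem~\ref{thm-adm}). HSX ask whether the theorems of Athey, McAdams and Reny can be strengthened in this way, and give a counterexample with two-dimensional actions. In Athey's setting the answer turns out to be positive.

The main device behind the first two results is a finite list of monotone strategies in which, at every type, better actions appear earlier than worse ones, up to the relevant tolerance. Geometrically decreasing weights on the list produce a tremble that respects each type's ranking and is still a lottery over monotone strategies. We bound the length of the list independently of the opponents' play, which makes a fixed point argument possible.

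Perfect equilibrium is due to \cite{S1975}. It is studied in Bayesian games by \cite{BFV2016} and \cite{C2021}, and in supermodular games by \cite{CM2015}. Proper equilibria are studied in infinite normal-form games by \cite{SS1995}, and in large games by \cite{Rath1998} and \cite{SZ2020}. These papers do not address monotonicity in types. \cite{MT2019} extend Reny's existence method beyond monotone strategies.

Several ingredients of our proofs are borrowed. Geometric weights on ranked actions go back to \cite{M1978} and \cite{KM1986}. The contraction of sets of monotone best responses is due to \cite{R2011}. HSX observe that their assumptions survive type-independent mixing. The link between lexicographic optimality and admissibility is familiar from \cite{BBD1991}.

Section~\ref{sec-model} describes the model. Section~\ref{sec-results} states the theorems and the counterexamples, Section~\ref{sec-app} gives applications, and Section~\ref{sec-con} concludes. The proofs are in the appendix.

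\section{Bayesian Games}\label{sec-model}

There are $n\ge2$ players. The common prior $\lambda$ on $T=\prod_iT_i$ has marginals $\lambda_i$, and we fix regular conditional probabilities $\lambda_{-i}(\cdot|t_i)$. The following conditions, from \cite{R2011}, are maintained throughout.

\begin{itemize}
\item Each $(T_i,\cT_i,\lambda_i)$ is a complete atomless probability space. It has a partial order whose graph belongs to $\cT_i\otimes\cT_i$. There is a countable $T_i^0\subseteq T_i$ such that every set of positive measure contains points $t,t'$ with $t\le s\le t'$ for some $s\in T_i^0$.

\item Each action space $(A_i,d)$ is a compact metric space and a lattice whose order has a closed graph. Either it is a convex subset of a locally convex space and the graph of the order is convex, or it is a locally complete metric lattice.\footnote{This means that the lattice operations are continuous, and that every neighborhood $U$ of a point contains a neighborhood of that point whose nonempty subsets all have least upper bounds in $U$. Finite lattices and compact sublattices of Euclidean spaces qualify. HSX write ``complete metric lattice'' when adopting Reny's framework. We keep Reny's formulation, which is the hypothesis of the theorem that their proof invokes.}

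\item Each payoff $u_i(a,t)$ is bounded, jointly measurable, and continuous in $a$.
\end{itemize}

We call $A_i$ \emph{one-dimensional} if it is a compact subset of $\bR$ with the usual order and metric. Let $\cM(A_i)$ be the set of Borel probability measures on $A_i$, with the topology of weak convergence. Pure and mixed strategies are measurable maps from $T_i$ to $A_i$ and to $\cM(A_i)$, respectively. A mixed strategy is \emph{completely mixed} if it has full support at every type. Interim payoffs are
\[
V_i(a_i,t_i;g_{-i})=\int_{T_{-i}}\int_{A_{-i}}u_i(a,t)\mathop{\otimes}_{j\ne i}g_j(t_j,\mathrm{d}a_j)\,\lambda_{-i}(\mathrm{d}t_{-i}|t_i),
\]
and $\BR_i(t_i,g_{-i})$ is the set of maximizers over $a_i$. A pure profile $g$ is an \emph{equilibrium} if $g_i(t_i)\in\BR_i(t_i,g_{-i})$ for all $i$ and almost all $t_i$.

``Increasing'' is always meant in the weak sense. A \emph{monotone strategy} is an increasing pure strategy, and $\cF_i$ is the set of these. A \emph{monotone lottery} is a mixed strategy $t_i\mapsto\sum_{r=1}^Mp_r\delta_{\alpha^r(t_i)}$, where $\alpha^1,\dots,\alpha^M\in\cF_i$ and the probabilities $p_r$ do not depend on $t_i$.

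A function $V(a,t)$ has \emph{increasing differences} if $V(a',t)-V(a,t)$ is increasing in $t$ whenever $a'>a$. It satisfies \emph{weak single crossing} if, for $a'>a$ and $t'>t$,
\[
V(a',t)\ge V(a,t)\quad\Longrightarrow\quad V(a',t')\ge V(a,t').
\]
It satisfies \emph{single crossing} if, in addition, this implication holds with both inequalities strict. It is \emph{supermodular} in $a$ if $V(a\vee b,t)+V(a\wedge b,t)\ge V(a,t)+V(b,t)$ for all $a,b,t$. The assumptions of HSX are as follows.

\begin{assum}\label{as-1}
For all $i$ and $g_{-i}\in\cF_{-i}$, the function $V_i(\cdot,\cdot\,;g_{-i})$ has increasing differences.
\end{assum}

\begin{assum}\label{as-2}
For all $i$ and $g_{-i}\in\cF_{-i}$, the function $V_i(\cdot,\cdot\,;g_{-i})$ is supermodular in $a_i$.
\end{assum}

Since $V_i$ is affine in each $g_j$, both properties extend to profiles of monotone lotteries. Supermodularity is automatic when $A_i$ is one-dimensional.

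\section{Main Results}\label{sec-results}

\subsection{Proper and weakly proper equilibrium}

HSX call a pure profile $g$ \emph{perfect} if there are completely mixed profiles $g^k$ such that, for all $i$ and almost all $t_i$,
\[
g_i^k(t_i)\to\delta_{g_i(t_i)}\qquad\text{and}\qquad d\bigl(g_i(t_i),\BR_i(t_i,g^k_{-i})\bigr)\to0.
\]
We add restrictions on the relative sizes of trembles. Let $B_\epsilon(b)$ be the closed ball of radius $\epsilon$ around $b\in A_i$. For a continuous $v\colon A_i\to\bR$, define the thresholds
\[
\theta^{\rm p}(v,b)=v(b)\qquad\text{and}\qquad\theta^{\rm w}(v,b)=\min_{a\in B_\epsilon(b)}v(a)-\epsilon.
\]

\begin{defn}\label{def-proper}
Let $0<\epsilon<1$. A completely mixed profile $g$ is $\epsilon$-proper if, for all $i$ and almost all $t_i$, the measure $\mu=g_i(t_i)$ and the function $v=V_i(\cdot,t_i;g_{-i})$ satisfy
\begin{align}
\mu\bigl(\BR_i(t_i,g_{-i})\bigr)&\ge1-\epsilon,\label{eq-br}\\
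\mu\bigl(\{a: v(a)<\theta(v,b)\}\bigr)&\le\epsilon\,\mu\bigl(B_\epsilon(b)\bigr)\quad\text{for all }b\in A_i,\label{eq-proper}
\end{align}
with $\theta=\theta^{\rm p}$. It is weakly $\epsilon$-proper if the same holds with $\theta=\theta^{\rm w}$.

A pure profile $g$ is (weakly) proper if there are $\epsilon_k\to0$ and (weakly) $\epsilon_k$-proper profiles $g^k$ with $g_i^k(t_i)\to\delta_{g_i(t_i)}$ for all $i$ and almost all $t_i$.
\end{defn}

With finite actions and small $\epsilon$, the balls are singletons. Condition~\eqref{eq-proper} for $\theta^{\rm p}$ then says that the actions worse than $b$ have total probability at most $\epsilon\mu(b)$. Up to multiplying $\epsilon$ by $|A_i|$, this is Myerson's condition, imposed type by type with a common $\epsilon$. For $\theta^{\rm w}$, the condition concerns the actions that are worse than $b$ by more than $\epsilon$. Along the sequence these eventually include every action that is strictly worse than $b$ in the limit, as van Damme requires. With infinitely many actions, most points have probability zero, and we use balls in their place.\footnote{The word ``weakly'' follows van Damme. It does not refer to the weak approach of \cite{SS1995}, and we do not claim that Definition~\ref{def-proper} coincides with any of their notions of properness.}

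\begin{prop}\label{prop-implications}
A proper profile is weakly proper. A weakly proper profile is perfect and is an equilibrium.
\end{prop}

A \emph{(weakly) proper monotone equilibrium} is a (weakly) proper profile of monotone strategies.

\subsection{Existence of weakly proper monotone equilibria}

\begin{thm}\label{thm-weak}
Under Assumptions~\ref{as-1} and~\ref{as-2}, there is a weakly proper monotone equilibrium.
\end{thm}

By Proposition~\ref{prop-implications}, this implies the existence of a perfect monotone equilibrium. The game in the introduction shows that the conclusion is strictly stronger. Suppose that weakly $\epsilon_k$-proper profiles converge to the constant profile $(2,2)$. The payoff difference between actions $1$ and $3$ tends to $7$, so eventually $p_3\le\epsilon_kp_1<p_1/2$. Action $2$ is then not a best response, and \eqref{eq-br} contradicts convergence.

\subsection{Existence of proper monotone equilibria}

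\begin{thm}\label{thm-proper}
There is a proper monotone equilibrium in each of the following two cases.
\begin{enumerate}
\item Every player $i$ satisfies (a) or (b).
\begin{enumerate}
\item[(a)] $A_i$ is one-dimensional, and $V_i(\cdot,\cdot\,;g_{-i})$ satisfies weak single crossing for every profile $g_{-i}$ of monotone lotteries.
\item[(b)] $A_i$ is finite, $T_i$ is totally ordered, and Assumptions~\ref{as-1} and~\ref{as-2} hold for $i$. Moreover, there is $N$ such that, for every profile $g_{-i}$ of monotone lotteries, $T_i$ can be partitioned into at most $N$ intervals on each of which the preference order on $A_i$ induced by $V_i(\cdot,t_i;g_{-i})$ is constant.
\end{enumerate}
\item All action sets are finite. The type spaces are Borel subsets of Euclidean spaces, with completed Borel $\sigma$-algebras, and the prior has a Lebesgue density. Each $V_i(\cdot,\cdot\,;g_{-i})$ has increasing differences and is supermodular in $a_i$ for every mixed profile $g_{-i}$.
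\end{enumerate}
In particular, if all action spaces are one-dimensional, Assumption~\ref{as-1} alone guarantees a proper monotone equilibrium.
\end{thm}

Condition (a) is ordinal and is weaker than Assumption~\ref{as-1}. See \cite{QS2012} for conditions under which single crossing is preserved by mixtures. The next example shows that the word ``weakly'' cannot be deleted from Theorem~\ref{thm-weak}.

\begin{exam}\label{ex-proper}
Two players have independent uniform types. Player~1 has $T_1=[0,1]$ and $A_1=\{0,1\}$. Player~2 chooses $(x,y)\in\{0,1\}^2$. We give two specifications of her type space, of disjoint sets $E,O\subseteq T_2$, and of functions $p,q$ on $T_2$.
\begin{itemize}
\item[(A)] Let $T_2=[0,1]^2$ and write $t_2=(1-r,1-s)$. Put $E=\{r<s<2r\}$, $O=\{s<r<2s\}$, $p=-1-r$ and $q=-1-s$.
\item[(B)] Let $T_2=[0,1]$. Let $E$ and $O$ be the unions of the intervals $(1-2^{-k},1-2^{-k-1})$ over even and odd $k\ge0$, respectively. Put $p(t_2)=t_2-2+d(t_2,O)$ and $q(t_2)=t_2-2+d(t_2,E)$.
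\end{itemize}
In both cases $p$ and $q$ are negative and increasing, with $p>q$ on $E$ and $q>p$ on $O$. Moreover, every upper set $U\subseteq T_2$ satisfies
\begin{equation}\label{eq-upper}
\lambda_2(U\cap E)\le2\lambda_2(U\cap O)\qquad\text{and}\qquad\lambda_2(U\cap O)\le2\lambda_2(U\cap E).
\end{equation}
In (A), the map $(r,s)\mapsto(r,s/2)$ raises the type, halves measure and sends $E$ into $O$. This gives the first inequality, and the second is symmetric. In (B), the map $t_2\mapsto(1+t_2)/2$ gives both inequalities in the same way.

The payoffs are
\[
u_2=p(t_2)x+q(t_2)y,\qquad u_1=a_1(2t_1-1)w,
\]
where $w=(2y-x)\mathbf 1_E(t_2)+(2x-y)\mathbf 1_O(t_2)$. Player~2's payoff has increasing differences and is additive in $x$ and $y$. If her strategy is monotone, she chooses $x=1$ on an upper set $U$ and $y=1$ on an upper set $U'$. By \eqref{eq-upper}, the expectation of $w$ is then
\[
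\bigl[2\lambda_2(U\cap O)-\lambda_2(U\cap E)\bigr]+\bigl[2\lambda_2(U'\cap E)-\lambda_2(U'\cap O)\bigr]\ge0.
\]
Thus Assumptions~\ref{as-1} and~\ref{as-2} hold.

Now take an $\epsilon$-proper profile $g$ with $\epsilon<1/2$, and write $\mu=g_2(t_2)$. On $E$, both $(0,1)$ and $(1,1)$ are worse than $(1,0)$. At almost every type in $E$, the expectation of $w$ is therefore
\[
2\mu(0,1)+\mu(1,1)-\mu(1,0)\le(2\epsilon-1)\mu(1,0)<0.
\]
By symmetry it is negative almost everywhere on $O$, and it is zero outside $E\cup O$. Hence player~1's unique best response is $1$ for $t_1<1/2$ and $0$ for $t_1>1/2$. By \eqref{eq-br}, every proper profile agrees almost everywhere with this decreasing rule. The game has no proper monotone equilibrium.
\end{exam}

Specification (B) shows that the bound $N$ cannot be dropped from condition (b). Specification (A) shows that, with two-dimensional types, existence can fail even when each payoff is affine in the player's own type.

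\subsection{Admissibility under single crossing}

An action $a_i$ is \emph{weakly dominated} at $t_i$ if some $\sigma\in\cM(A_i)$ satisfies
\[
\int V_i(b,t_i;g_{-i})\,\sigma(\mathrm db)\ge V_i(a_i,t_i;g_{-i})
\]
for all mixed profiles $g_{-i}$, with strict inequality for at least one. Otherwise it is \emph{undominated}. As in HSX, a pure profile is \emph{admissible} if almost every type of each player uses an undominated action. It is \emph{limit admissible} if almost every type uses a limit of actions that are undominated at that type.

\begin{thm}\label{thm-adm}
Suppose that each $A_i$ is one-dimensional and that $V_i(\cdot,\cdot\,;g_{-i})$ satisfies single crossing for all $i$ and $g_{-i}\in\cF_{-i}$. Then there is a limit admissible monotone equilibrium. If the action sets are finite, it is admissible.
\end{thm}

The conclusion cannot be raised to perfection, since Example~2 of HSX meets these hypotheses and has no perfect monotone equilibrium. Nor does the theorem extend to lattices, even if Assumption~\ref{as-2} is added. Example~1 of HSX violates that assumption, so we give another example.

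\begin{exam}\label{ex-adm}
Two players have independent uniform types in $[0,1]$, and $A_1=A_2=\{0,1\}^2$. Let
\[
u_1=a_{11}z_1+a_{12}z_2,\qquad u_2=-a_{21}+a_{22}(a_{11}-a_{12}),
\]
where $(z_1,z_2)$ is given by
\[
\begin{array}{c|cccc}
a_2&(0,0)&(0,1)&(1,0)&(1,1)\\ \hline
(z_1,z_2)&(3,-1)&(-3,1)&(4-2t_1,-1)&(0,0)
\end{array}
\]
Both payoffs are additive in the coordinates of the player's own action, so Assumption~\ref{as-2} holds. A monotone strategy of player~2 omits $(1,0)$ or omits $(0,1)$. In either case, the signs of the expectations of $z_1$, $z_2$ and $z_1+z_2$ do not depend on $t_1$. Player~2's payoff does not depend on types. Thus single crossing holds for both players.

Note that $z_1+3z_2$ equals $1-2t_1$ if $a_2=(1,0)$, and is zero otherwise. For $t_1<1/2$, the action $(0,0)$ is therefore weakly dominated by $\frac14\delta_{(1,0)}+\frac34\delta_{(0,1)}$. For $t_1>1/2$, the action $(1,1)$ is weakly dominated by $\frac34\delta_{(1,0)}+\frac14\delta_{(0,1)}$. An admissible monotone strategy of player~1 must then be almost everywhere constant, at $(1,0)$ or at $(0,1)$.

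The unique best response to $(1,0)$ is $a_2=(0,1)$, against which player~1 strictly prefers $(0,1)$. The unique best response to $(0,1)$ is $a_2=(0,0)$, against which she strictly prefers $(1,0)$. So there is no admissible monotone equilibrium.
\end{exam}

\section{Applications}\label{sec-app}

In this section, conditional beliefs are given by the conditional density or, for independent types, by the product of the marginals.

\paragraph{Supermodular games.}
Let types lie in $[0,1]$ and have a positive affiliated joint density. Let each $A_i\subseteq\bR$ be finite, and let $u_i$ be supermodular in $a$ and in $(a_i,t_j)$ for every $j$. Following \cite{A2001}, HSX verify Assumption~\ref{as-1} for these games in deriving their Proposition~2. Theorem~\ref{thm-proper}(1) applies.

\begin{coro}
Every such supermodular game has a proper monotone equilibrium.
\end{coro}

\paragraph{Multi-unit auctions.}
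Consider the uniform price auction of \cite{M2003}, as specified in Example~4 of HSX. Bidders are risk neutral, types are independent and uniform, and bids lie on a finite grid. As recorded there, interim payoffs have increasing differences and are modular in own bids whatever strategies the other bidders use. Theorem~\ref{thm-proper}(2) applies.

\begin{coro}
This auction has a proper monotone equilibrium.
\end{coro}

\paragraph{Independent private values.}
Here the usual ordinal condition suffices for properness.

\begin{coro}\label{cor-ipv}
Suppose that types are independent, each $u_i$ does not depend on $t_{-i}$, and actions are one-dimensional. If interim payoffs satisfy weak single crossing against monotone strategies, there is a proper monotone equilibrium.
\end{coro}

\paragraph{Polynomial payoffs.}
The last application allows multidimensional actions and correlated types.

\begin{coro}\label{cor-poly}
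Let the action sets be finite lattices, and let types lie in $[0,1]$ with a bounded positive joint density $f$. Suppose that, for some $\ell$ and all $i$, $a$ and $t_{-i}$, the product $u_i(a,t)f(t)$ is a polynomial in $t_i$ of degree at most $\ell$. Under Assumptions~\ref{as-1} and~\ref{as-2}, there is a proper monotone equilibrium.
\end{coro}

\section{Conclusion}\label{sec-con}

In Reny's framework, increasing differences and supermodularity always yield a weakly proper monotone equilibrium. They yield a proper one when actions are one-dimensional, but not in general. The dimension of the action space matters for admissibility as well: single crossing suffices for limit admissibility in one dimension and does not in two. All our arguments use continuity of payoffs in actions. We have not treated auctions with a continuum of bids, where ties make payoffs discontinuous.

\appendix
\section{Appendix}

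Appendix~\ref{app-prelim} collects preliminary facts and proves Proposition~\ref{prop-implications}. Appendix~\ref{app-fixed} reduces Theorems~\ref{thm-weak} and~\ref{thm-proper} to the construction of certain lists of strategies. The lists are built in Appendices~\ref{app-weak} and~\ref{app-proper}. The last two subsections prove Theorem~\ref{thm-adm} and the remaining corollaries.

\subsection{Preliminaries and proof of Proposition~\ref{prop-implications}}\label{app-prelim}

In topological statements we identify strategies that agree almost everywhere. Changing $g_{-i}$ on null sets changes $V_i(\cdot,t_i;g_{-i})$ only for a null set of types $t_i$. We use three known results.

\begin{itemize}
\item[(F1)] Every sequence in $\cF_i$ has a subsequence that converges almost everywhere to a member of $\cF_i$. With the metric $\int d(\alpha,\beta)\rmd\lambda_i$, the space $\cF_i$ is a compact absolute retract \citep[Lemma~A.10 and the proof of Theorem~4.1]{R2011}.
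\item[(F2)] A nonempty compact, convex, metrizable subset of a locally convex space is an absolute retract \citep{D1951}. A finite product of compact absolute retracts is again one.
\item[(F3)] A correspondence from a compact metric absolute retract to itself has a fixed point if it has a closed graph and nonempty contractible values \citep{EM1946}.
\end{itemize}

Every increasing map from $T_i$ to $A_i$ is measurable. To see this, let $U\subseteq T_i$ be an upper set. The types above some point of $T_i^0\cap U$ form a measurable subset of $U$. The types below some point of $T_i^0\setminus U$ form a measurable subset of its complement. No point of $T_i^0$ lies between two of the remaining types, so these form a null set, and $U$ is measurable by completeness. Increasing real functions on $T_i$ are thus measurable. Finally, the continuous increasing real functions on $A_i$ separate points \citep{N1965}, and hence generate its Borel $\sigma$-algebra.

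\begin{lem}\label{lem-cont}
In each of the following cases, $V_i(\cdot,t_i;g^k_{-i})\to V_i(\cdot,t_i;g_{-i})$ uniformly on $A_i$ for almost every $t_i$.
\begin{enumerate}
\item For all $j\ne i$, $g_j^k(t_j)\to g_j(t_j)$ almost everywhere.
\item Actions and types are as in Theorem~\ref{thm-proper}(2), and $g_j^k(\cdot,a_j)\to g_j(\cdot,a_j)$ weakly in $L^2(\lambda_j)$ for all $j\ne i$ and $a_j\in A_j$.
\end{enumerate}
If the convergence in case 1 holds everywhere, the conclusion holds for every $t_i$.
\end{lem}

\begin{proof}
In case 1, for almost every $t_i$ the assumed convergence holds $\lambda_{-i}(\cdot|t_i)$-almost surely. Fix such a $t_i$ and let $a^k\to a$ in $A_i$. Weak convergence of product measures and bounded convergence give $V_i(a^k,t_i;g^k_{-i})\to V_i(a,t_i;g_{-i})$. Since $A_i$ is compact and the limit is continuous, the convergence is uniform. This also proves the last assertion.

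Case 2 is the familiar argument of \cite{MW1985}. The prior has a density $\varphi$ with respect to $\otimes_j\lambda_j$. For almost every $t_i$, the function $\varphi(t_i,\cdot)$ is integrable and
\[
V_i(a_i,t_i;g^k_{-i})=\sum_{a_{-i}}\int u_i(a,t)\varphi(t)\prod_{j\ne i}g_j^k(t_j,a_j)\mathop{\otimes}_{j\ne i}\lambda_j(\mathrm dt_j)
\]
for all $k$, and likewise for $g_{-i}$. The products $\prod_jg_j^k$ are bounded by $1$, and their integrals over measurable rectangles converge to those of $\prod_jg_j$. Linear combinations of indicators of rectangles are dense in $L^1$, so the displayed integrals converge. As $A_i$ is finite, the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-implications}]
The first claim holds because $\theta^{\rm w}\le\theta^{\rm p}$. Let $g$ be weakly proper, with approximating profiles $g^k$. For almost every $t_i$, each open ball around $g_i(t_i)$ has $g_i^k(t_i)$-probability tending to $1$. By \eqref{eq-br}, it meets $\BR_i(t_i,g^k_{-i})$ for large $k$. So $g$ is perfect. By Lemma~\ref{lem-cont}, a limit of best responses to $g^k_{-i}$ is a best response to $g_{-i}$ for almost every type. So $g$ is an equilibrium.
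\end{proof}

Enumerate $T_i^0$ as $s^1,s^2,\dots$ and put
\[
\Phi_i(t)=\sum_k2^{-k}\mathbf 1\{t\ge s^k\}.
\]
This function is increasing, with values in $[0,1]$, and its level sets are null. Indeed, $T_i^0$ is null, so a level set of positive measure would contain points $t,t'\notin T_i^0$ with $t<s^k<t'$ for some $k$. Then $\Phi_i(t')\ge\Phi_i(t)+2^{-k}$, a contradiction.

The next lemma is Reny's contraction argument in the form that we need.

\begin{lem}\label{lem-contract}
Suppose that $C(t)\subseteq A_i$ is closed, and closed under joins, for almost every $t$. If the set $R=\{\beta\in\cF_i:\beta(t)\in C(t)\text{ almost everywhere}\}$ is nonempty, it is contractible.
\end{lem}

\begin{proof}
By (F1), $R$ is compact. It is closed under pointwise joins. The closed sets $\{\beta'\in R:\beta'\ge\beta\text{ almost everywhere}\}$, for $\beta\in R$, thus have the finite intersection property. Let $\bar\beta$ belong to all of them. For $s\in[0,1]$, define
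\[
h(s,\beta)(t)=\begin{cases}\beta(t)&\text{if }\Phi_i(t)\le1-s,\\ \beta(t)\vee\bar\beta(t)&\text{otherwise.}\end{cases}
\]
This strategy is increasing and belongs to $R$. On the second branch it equals $\bar\beta$ almost everywhere. For $s\le s'$, the distance between $h(s,\beta)$ and $h(s',\beta')$ is therefore at most
\[
\int d(\beta,\beta')\rmd\lambda_i+\operatorname{diam}(A_i)\,\lambda_i\bigl(1-s'<\Phi_i\le1-s\bigr).
\]
Since $\Phi_i$ has null level sets, $h$ is continuous, $h(0,\beta)=\beta$ and $h(1,\beta)=\bar\beta$.
\end{proof}

\subsection{From ranking lists to equilibria}\label{app-fixed}

Fix $\epsilon\in(0,1)$ and $\theta\in\{\theta^{\rm p},\theta^{\rm w}\}$. A \emph{$\theta$-ranking list} for $V\colon A_i\times T_i\to\bR$ is a finite sequence of pure strategies $\alpha^1,\dots,\alpha^M$ with the following property. For every $t\in T_i$ and $b\in A_i$, there is an index $r$ such that
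\begin{equation}\label{eq-list}
\alpha^r(t)\in B_\epsilon(b)\qquad\text{and}\qquad V(\alpha^q(t),t)\ge\theta\bigl(V(\cdot,t),b\bigr)\quad\text{for all }q\le r.
\end{equation}

We treat two cases together. In the \emph{monotone case}, each $\cD_j$ is the set of monotone lotteries of player $j$. In the \emph{unrestricted case}, actions and types are as in Theorem~\ref{thm-proper}(2), and each $\cD_j$ is the set of all mixed strategies.

\begin{lem}\label{lem-fixed}
Suppose that for each $i$ and $\epsilon\in(0,1)$ there is $M$ such that, for every $g_{-i}\in\cD_{-i}$, the function $V_i(\cdot,\cdot\,;g_{-i})$
\begin{enumerate}
\item[(i)] is supermodular in $a_i$ and has an increasing selection of maximizers, and
\item[(ii)] has a $\theta$-ranking list of length at most $M$ whose members belong to $\cD_i$.
\end{enumerate}
Then there is a monotone equilibrium that is proper if $\theta=\theta^{\rm p}$, and weakly proper if $\theta=\theta^{\rm w}$.
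\end{lem}

\begin{proof}
For fixed $\epsilon$, we find an intended strategy and a tremble for each player as a joint fixed point. We then let $\epsilon$ tend to zero.

\medskip\noindent\textbf{Step 1. The space.}
Let $(\phi_k)$ be dense in the unit ball of $C(A_i)$. The map $\mu\mapsto(2^{-k}\int\phi_k\rmd\mu)_k$ is an affine homeomorphism of $\cM(A_i)$ onto a compact convex subset of $\ell^2$. Mixed strategies thereby form a closed, bounded, convex subset of the Hilbert space $H_i=L^2(\lambda_i;\ell^2)$. For mixed strategies, almost everywhere convergence implies norm convergence, and the converse holds along a subsequence. In particular, the inclusion of $\cF_i$ in $H_i$ is continuous.

In the monotone case, let $\cK_i$ be the norm closure of $\cD_i$, with the norm topology. It is the closed convex hull of the compact set $\cF_i$, and so is compact. In the unrestricted case, let $\cK_i=\cD_i$, with the weak topology. It is compact, and it is metrizable because $H_i$ is then separable. In both cases
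\[
X=\prod_i(\cF_i\times\cK_i)
\]
is a compact absolute retract, by (F1) and (F2). By Lemma~\ref{lem-cont}, if $g^k_{-i}\to g_{-i}$ in $\cK_{-i}$, then along a subsequence
\begin{equation}\label{eq-unif}
V_i(\cdot,t;g^k_{-i})\to V_i(\cdot,t;g_{-i})\quad\text{uniformly, for almost every }t\in T_i.
\end{equation}

\medskip\noindent\textbf{Step 2. The correspondences.}
Fix $\epsilon$ and $i$, and let $M$ be as in the hypothesis. Let $\nu_i=\sum_{k\ge1}2^{-k}\delta_{a^k}$ for a dense sequence $(a^k)$ in $A_i$. It has full support, and as a constant strategy it belongs to $\cK_i$. Put
\[
\eta=\epsilon/2,\qquad Z=\sum_{r=1}^{M+1}\eta^r,\qquad c_i=\eta^{M+1}/Z.
\]
For $g_{-i}\in\cK_{-i}$, let $R_i(g_{-i})$ be the set of $\beta\in\cF_i$ with $\beta(t)\in\BR_i(t,g_{-i})$ almost everywhere. Let $P_i(g_{-i})$ be the set of $\tau\in\cK_i$ such that, for almost every $t$, we have $\tau(t)\ge c_i\nu_i$ and \eqref{eq-proper} holds for $\mu=\tau(t)$ and $v=V_i(\cdot,t;g_{-i})$. The set $P_i(g_{-i})$ is convex.

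\medskip\noindent\textbf{Step 3. Closed graphs.}
For $R_i$, this follows from \eqref{eq-unif} by passing to an almost everywhere convergent subsequence of strategies.

For $P_i$, let $g^k_{-i}\to g_{-i}$ and $\tau^k\to\tau$, with $\tau^k\in P_i(g^k_{-i})$. We may assume \eqref{eq-unif}. By Mazur's lemma, there are convex combinations $\tilde\tau^k$ of $\{\tau^l:l\ge k\}$ that converge to $\tau$ in norm. Along a subsequence they converge almost everywhere. Fix $t$ outside all the exceptional null sets, and write $v^k\to v$ for the functions in \eqref{eq-unif}. The condition $\mu\ge c_i\nu_i$ is closed and convex, so $\tau(t)\ge c_i\nu_i$.

Take any $b\in A_i$ and $\delta>0$. Both thresholds are continuous in $v$ for the supremum norm. The open set $O_\delta=\{a:v(a)<\theta(v,b)-\delta\}$ is therefore contained in $\{a:v^k(a)<\theta(v^k,b)\}$ for all large $k$. Thus $\tau^k(t,O_\delta)\le\epsilon\tau^k(t,B_\epsilon(b))$ for all large $k$, and the same holds for $\tilde\tau^k$. Since the ball is closed, the portmanteau theorem gives
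\[
\tau(t,O_\delta)\le\liminf_k\tilde\tau^k(t,O_\delta)\le\epsilon\limsup_k\tilde\tau^k(t,B_\epsilon(b))\le\epsilon\,\tau(t,B_\epsilon(b)).
\]
Letting $\delta\downarrow0$ yields \eqref{eq-proper}. So $\tau\in P_i(g_{-i})$.

\medskip\noindent\textbf{Step 4. The values.}
Let $g_{-i}\in\cD_{-i}$. Then $R_i(g_{-i})$ is nonempty by (i). Take a list as in (ii), repeat its last member until its length is $M$, and put
\[
\tau(t)=\frac1Z\Bigl(\sum_{r=1}^M\eta^r\delta_{\alpha^r(t)}+\eta^{M+1}\nu_i\Bigr).
\]
Then $\tau\in\cK_i$ and $\tau(t)\ge c_i\nu_i$. Given $t$ and $b$, let $r$ satisfy \eqref{eq-list}. As $\eta<1/2$,
\[
\tau\bigl(t,\{a:v(a)<\theta(v,b)\}\bigr)\le\frac1Z\sum_{q>r}\eta^q\le\frac{2\eta^{r+1}}Z=\frac{\epsilon\eta^r}Z\le\epsilon\,\tau(t,B_\epsilon(b)).
\]
So $\tau\in P_i(g_{-i})$.

The set $\cD_{-i}$ is dense in $\cK_{-i}$. By Step~3 and compactness, $R_i$ and $P_i$ have nonempty values on all of $\cK_{-i}$. By density and \eqref{eq-unif}, for each $g_{-i}\in\cK_{-i}$ the function $V_i(\cdot,t;g_{-i})$ is supermodular for almost every $t$. Its maximizers are then closed under joins. By Lemma~\ref{lem-contract}, $R_i(g_{-i})$ is contractible.

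\medskip\noindent\textbf{Step 5. The fixed point and the limit.}
To $(\alpha_i,\tau_i)_i\in X$ associate the profile
\[
g_i=(1-\epsilon)\delta_{\alpha_i}+\epsilon\tau_i\in\cK_i,
\]
which depends continuously on it, and then the set $\prod_i\bigl(R_i(g_{-i})\times P_i(g_{-i})\bigr)$. By (F3), this correspondence has a fixed point. Redefine $\tau_i$ to be $\nu_i$ on the null set where $\tau_i\ge c_i\nu_i$ fails. The associated profile $g$ is then completely mixed.

At almost every type, $\alpha_i(t)$ is a best response, which gives \eqref{eq-br}. A best response never lies below the threshold $\theta(v,b)$. Hence \eqref{eq-proper} passes from $\tau_i(t)$ to $g_i(t)$.

Carry out this construction for a sequence $\epsilon_k\to0$, obtaining $\alpha^k$ and $g^k$. By (F1), along a subsequence each $\alpha_i^k$ converges almost everywhere to some $\alpha_i\in\cF_i$. Then $g_i^k(t)\to\delta_{\alpha_i(t)}$ almost everywhere. So $\alpha$ is proper or weakly proper, according to the threshold. It is an equilibrium by Proposition~\ref{prop-implications}.
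\end{proof}

\subsection{Proof of Theorem~\ref{thm-weak}}\label{app-weak}

Let $V\colon A_i\times T_i\to\bR$ have increasing differences and be continuous and supermodular in $a$. A nonempty closed sublattice of $A_i$ has a least and a greatest element, by the finite intersection property. Let $\underline a$ be the least action, and let $a^*(t)$ be the greatest maximizer of $V(\cdot,t)$.

The map $a^*$ is increasing \citep{T1978}. Indeed, for $t\le t'$, $a=a^*(t)$ and $a'=a^*(t')$,
\[
V(a\vee a',t')-V(a',t')\ge V(a,t')-V(a\wedge a',t')\ge V(a,t)-V(a\wedge a',t)\ge0,
\]
so $a\vee a'=a'$. Define
\[
G(a,t)=V(a,t)-V(\underline a,t),\qquad G^*(t)=\max_aG(a,t).
\]
Both are increasing in $t$. The \emph{loss} of $a$ at $t$ is $G^*(t)-G(a,t)$.

The following lemma is the key step. It shows that a mistake made by some types can be completed to a monotone strategy, with the same bound on the loss at all other types.

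\begin{lem}\label{lem-insert}
For every $b\in A_i$ and all real numbers $x\le y$, there is $\alpha^{b,x,y}\in\cF_i$ such that
\begin{enumerate}
\item[(i)] the loss of $\alpha^{b,x,y}(t)$ at $t$ is at most $y-x$, for every $t$;
\item[(ii)] $\alpha^{b,x,y}(t)=b$ whenever $G(b,t)\ge x$ and $G^*(t)\le y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let
\[
L^-(t)=\max_{a\le b}V(a,t)-V(b,t),\qquad L^+(t)=\max_{a\ge b}V(a,t)-V(b,t).
\]
By increasing differences, $L^-$ is decreasing and $L^+$ is increasing. Hence
\begin{align*}
U&=\{t:G(b,t)\ge x,\ L^-(t)\le y-x\}\quad\text{is an upper set, and}\\
D&=\{t:G^*(t)\le y,\ L^+(t)\le y-x\}\quad\text{is a lower set.}
\end{align*}
Define
\[
\alpha^{b,x,y}(t)=\begin{cases}
b\wedge a^*(t)&\text{if }t\in D\setminus U,\\
b&\text{if }t\in U\cap D,\\
a^*(t)&\text{if }t\notin U\cup D,\\
b\vee a^*(t)&\text{if }t\in U\setminus D.
\end{cases}
\]
The four lines correspond to the values $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ of the pair $(\mathbf 1_U(t),1-\mathbf 1_D(t))$, which is increasing in $t$. The prescribed action is increasing in this pair and in $a^*(t)$. So the strategy is monotone.

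On $U\cap D$, the loss is $G^*(t)-G(b,t)\le y-x$. Outside $U\cup D$ it is zero. Writing $a^*=a^*(t)$, supermodularity gives
\begin{align*}
V(a^*,t)-V(b\vee a^*,t)&\le V(b\wedge a^*,t)-V(b,t)\le L^-(t),\\
V(a^*,t)-V(b\wedge a^*,t)&\le V(b\vee a^*,t)-V(b,t)\le L^+(t).
\end{align*}
These bound the loss by $y-x$ on $U\setminus D$ and on $D\setminus U$, respectively. This proves (i).

Under the conditions of (ii), both $L^-(t)$ and $L^+(t)$ are at most $G^*(t)-G(b,t)\le y-x$. So $t\in U\cap D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-weak}]
We apply Lemma~\ref{lem-fixed} in the monotone case with $\theta=\theta^{\rm w}$. Fix $i$ and $\epsilon$, and let $V=V_i(\cdot,\cdot\,;g_{-i})$ for a profile $g_{-i}$ of monotone lotteries. This function has increasing differences and is supermodular in $a_i$. Hypothesis (i) holds with the selection $a^*$.

Let $|u_i|\le K$, so that $|G|\le2K$. Choose a finite set $F\subseteq A_i$ that meets every ball $B_\epsilon(b)$. Let $\Gamma$ be the set of integer multiples of $\epsilon/2$ in $[-2K-\epsilon,2K+\epsilon]$. List the strategies $\alpha^{b,x,y}$, for $b\in F$ and $x\le y$ in $\Gamma$, in increasing order of $y-x$. The length of the list is at most $|F||\Gamma|^2$, which does not depend on $g_{-i}$.

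Given $t$ and $b\in A_i$, choose $b'\in F\cap B_\epsilon(b)$. Round $G(b',t)$ down to $x\in\Gamma$, and round $G^*(t)$ up to $y\in\Gamma$. By Lemma~\ref{lem-insert}(ii), $\alpha^{b',x,y}(t)=b'$. By Lemma~\ref{lem-insert}(i), this member of the list and all earlier ones have loss at $t$ at most
\[
y-x\le G^*(t)-G(b',t)+\epsilon.
\]
Their payoffs at $t$ are thus at least $V(b',t)-\epsilon\ge\theta^{\rm w}(V(\cdot,t),b)$. This is \eqref{eq-list}, so hypothesis (ii) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-proper}}\label{app-proper}

We apply Lemma~\ref{lem-fixed} with $\theta=\theta^{\rm p}$, in the monotone case for part~1 and in the unrestricted case for part~2. Fix $i$, $\epsilon$ and $g_{-i}\in\cD_{-i}$, and let $V=V_i(\cdot,\cdot\,;g_{-i})$.

\medskip\noindent\textbf{Part 1, condition (a).}
For any nonempty compact $C\subseteq A_i$, the greatest maximizer $\beta(t)$ of $V(\cdot,t)$ on $C$ is increasing. For if $t<t'$ and $\beta(t)>\beta(t')$, weak single crossing makes $\beta(t)$ a maximizer at $t'$, contradicting the choice of $\beta(t')$. Taking $C=A_i$ gives hypothesis (i), since supermodularity is automatic.

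Let $C_1,\dots,C_m$ be the nonempty sets $A_i\cap[z\epsilon,(z+1)\epsilon]$, $z\in\mathbb Z$, listed in increasing order of $z$. Let $\beta_k(t)$ be the greatest maximizer on $C_k$, and put $W_k(t)=V(\beta_k(t),t)$. At each type $t$, order the indices by decreasing $W_k(t)$, breaking ties in favor of the higher index.

If $l>k$ and $l$ is ahead of $k$ at $t$, then $l$ is ahead of $k$ at every $t'>t$. Indeed, $\beta_l(t)\ge\beta_k(t')$ and $V(\beta_l(t),t)\ge V(\beta_k(t'),t)$, so weak single crossing gives
\[
W_l(t')\ge V(\beta_l(t),t')\ge W_k(t').
\]

Let $S_r(t)$ be the set of the first $r$ indices at $t$. Write its elements as $k_{r,1}(t)<\dots<k_{r,r}(t)$. We claim that each $k_{r,q}$ is increasing. It suffices to show that, for $t<t'$ and every $c$,
\[
|S_r(t')\cap[c,m]|\ge|S_r(t)\cap[c,m]|.
\]
Suppose this fails. Since both sets have $r$ elements, there are $l\ge c$ in $S_r(t)\setminus S_r(t')$ and $k<c$ in $S_r(t')\setminus S_r(t)$. Then $l$ is ahead of $k$ at $t$ and behind it at $t'$, which is impossible.

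As $\beta_k(t)$ is increasing in both $k$ and $t$, the strategies
\[
\alpha^{r,q}(t)=\beta_{k_{r,q}(t)}(t),\qquad1\le q\le r\le m,
\]
are monotone. List them in increasing order of $r$. The length of the list is $m(m+1)/2$, which does not depend on $g_{-i}$.

Given $t$ and $b\in C_k$, let $r$ be the position of $k$ in the order at $t$. For some $q$ we have $\alpha^{r,q}(t)=\beta_k(t)\in B_\epsilon(b)$. At $t$, this member and all earlier ones take values $\beta_l(t)$ with $l\in S_r(t)$. Their payoffs are therefore at least $W_k(t)\ge V(b,t)$. This is \eqref{eq-list}.

\medskip\noindent\textbf{Part 1, condition (b).}
Hypothesis (i) holds as in the proof of Theorem~\ref{thm-weak}. Choose a type $s_k$ in each interval $J_k$ of the partition, and put $\widetilde V(a,t)=V(a,s_k)$ for $t\in J_k$. The map sending a type to its representative is increasing, because $T_i$ is totally ordered. So $\widetilde V$ has increasing differences and is supermodular in $a$. At every type it ranks the actions exactly as $V$ does.

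Let $\widetilde G$ and $\widetilde G^*$ be formed from $\widetilde V$. For each $k$ and $b\in A_i$, apply Lemma~\ref{lem-insert} to $\widetilde V$ with $x=\widetilde G(b,s_k)$ and $y=\widetilde G^*(s_k)$. List the resulting strategies in increasing order of $y-x$. There are at most $N|A_i|$ of them.

Given $t\in J_k$ and $b$, the member indexed by $(k,b)$ equals $b$ at $t$. Its value of $y-x$ is exactly the $\widetilde V$-loss of $b$ at $t$. Every earlier member is thus at least as good as $b$ at $t$ according to $\widetilde V$, and hence according to $V$. This is \eqref{eq-list}.

\medskip\noindent\textbf{Part 2.}
Hypothesis (i) again holds with the selection $a^*$. Let $\alpha^r(t)$ be the $r$th best action at $t$, with ties broken by a fixed enumeration of $A_i$. These maps are measurable, so they belong to $\cD_i$. They form a $\theta^{\rm p}$-ranking list of length $|A_i|$. \qed

\subsection{Proof of Theorem~\ref{thm-adm}}

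Let $Y_i(t)$ be the closure of the set of actions that are undominated at $t\in T_i$. For $\alpha_{-i}\in\cF_{-i}$, define
\[
R_i^*(\alpha_{-i})=\{\beta\in\cF_i:\beta(t)\in\BR_i(t,\alpha_{-i})\cap Y_i(t)\text{ almost everywhere}\}.
\]
Restricting best responses in this way follows the idea of \citet[Theorem~4.3]{R2011}. The graph of $R_i^*$ is closed by Lemma~\ref{lem-cont}, and its nonempty values are contractible by Lemma~\ref{lem-contract}. If all its values are nonempty, then (F1) and (F3) give a fixed point of $\prod_iR_i^*$. This is a limit admissible monotone equilibrium, and it is admissible if the action sets are finite. It remains to construct a monotone selection of undominated best responses.

\medskip\noindent\textbf{Step 1. A monotone selection.}
Let $c^0=\alpha_{-i}$. Let $c^1,c^2,\dots$ be dense in $A_{-i}$, and regard them as profiles of constant strategies. All the $c^k$ are monotone. Starting from $C^{-1}(t)=A_i$, let $C^k(t)$ be the set of maximizers of $V_i(\cdot,t;c^k)$ on $C^{k-1}(t)$. These sets are nonempty, compact and nested. Their intersection consists of the actions $a$ that maximize the sequence $(V_i(a,t;c^k))_{k\ge0}$ lexicographically. Let $\beta(t)$ be its greatest element. It is a best response to $\alpha_{-i}$.

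Suppose that $t<t'$ and $b=\beta(t)>a=\beta(t')$. Then $b$ is not a lexicographic maximizer at $t'$. So there is $k$ such that, at $t'$, the two actions tie against $c^0,\dots,c^{k-1}$ and $a$ is strictly better against $c^k$. By single crossing, at $t$ the action $a$ is weakly better than $b$ against $c^0,\dots,c^{k-1}$ and strictly better against $c^k$. This contradicts the choice of $b$. Hence $\beta$ is increasing.

\medskip\noindent\textbf{Step 2. The selection is undominated.}
Fix $t$, and suppose that $\sigma\in\cM(A_i)$ satisfies
\[
\Delta(g_{-i}):=\int V_i(b,t;g_{-i})\,\sigma(\mathrm db)-V_i(\beta(t),t;g_{-i})\ge0
\]
for every mixed profile $g_{-i}$. We show that $\Delta$ is identically zero.

If $\sigma$ is concentrated on $C^{k-1}(t)$, then $\Delta(c^k)\ge0$ forces it to be concentrated on $C^k(t)$, and $\Delta(c^k)=0$. By induction, $\Delta(c^k)=0$ for all $k$. By continuity, $\Delta$ vanishes at every profile of constant pure strategies.

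Next suppose that each $g_j$ is supported, at all types, on one finite set $F_j$. We use a decomposition like the one in Lemma~1 of HSX. Let $\bar g_j$ be the constant uniform distribution on $F_j$. Since $\Delta$ is affine in each opponent's strategy, $\Delta(\bar g_{-i})=0$. With $\kappa_j=1/(2|F_j|)$, we can write $\bar g_j=\kappa_jg_j+(1-\kappa_j)g_j'$ for a mixed strategy $g_j'$. Expanding $\Delta(\bar g_{-i})$ gives a sum of nonnegative terms, one of which is $(\prod_{j\ne i}\kappa_j)\Delta(g_{-i})$. So $\Delta(g_{-i})=0$.

Finally, let $g_{-i}$ be arbitrary. Take Borel maps $\pi_j^k\colon A_j\to A_j$ with finite range that converge uniformly to the identity. The images of $g_j(t_j)$ under $\pi_j^k$ converge to $g_j(t_j)$ at every type. The last assertion of Lemma~\ref{lem-cont} gives $\Delta(g_{-i})=0$.

Thus $\beta(t)$ is undominated at every $t$, and $\beta\in R_i^*(\alpha_{-i})$. \qed

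\subsection{Proofs of Corollaries~\ref{cor-ipv} and~\ref{cor-poly}}

\begin{proof}[Proof of Corollary~\ref{cor-ipv}]
With independent private values, $V_i$ depends on $g_j$ only through the action distribution $\mu_j=\int g_j\rmd\lambda_j$. Let $Q_j\colon[0,1]\to A_j$ be the quantile function of $\mu_j$, with $Q_j(0)=\min A_j$. The distribution function $\Psi_j$ of $\Phi_j$ is continuous, so $\Psi_j\circ\Phi_j$ is increasing and uniformly distributed. The monotone strategy $Q_j\circ\Psi_j\circ\Phi_j$ therefore induces $\mu_j$. Hence weak single crossing holds against all mixed profiles, and every player satisfies condition (a) of Theorem~\ref{thm-proper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-poly}]
Let $f_i>0$ be the marginal density. For any $g_{-i}$ and any two actions $a,b$, the function
\[
f_i(t_i)\bigl[V_i(a,t_i;g_{-i})-V_i(b,t_i;g_{-i})\bigr]
\]
is an integral of uniformly bounded polynomials of degree at most $\ell$. It is therefore such a polynomial, and it either vanishes identically or has at most $\ell$ roots. Taking all pairs of actions, these roots and the intervals they leave partition $[0,1]$ into at most $\ell|A_i|^2+1$ intervals, counting singletons. The preference order is constant on each. So every player satisfies condition (b) of Theorem~\ref{thm-proper}.
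\end{proof}

\end{document}
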